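# Learning to cooperate from scratch: How a conservation law decides between generosity and defection

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability conditions show when cooperation can persist. They do not show when it will be learned, because defection is usually stable too. The classical test of emergence lets a diverse population of reactive strategies compete in a repeated dilemma, and the same equation describes meta-policy reinforcement learning. Its outcome has been known from simulations and from special cases. Here we solve this model for the donation game on the full continuum of reactive strategies, for every initial density bounded above and below. A conservation law shows that one number, the effective responsiveness of the initial population, decides the outcome. Above the cost-to-benefit ratio $c/b$, the population converges to Generous Tit-for-Tat, and accumulated defection grows only polylogarithmically in time. Below it, the population converges to Always Defect. From a uniformly random start, cooperation is learned if and only if $b/c>2\ln2/(2\ln2-1)\approx3.589$.

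---

Reciprocity allows self-interested individuals to sustain cooperation, but it pays only when enough others already reciprocate. A theory of cooperation, whether among organisms or artificial agents, therefore has to say which uncoordinated populations will reach it.

Nowak and Sigmund [1] addressed this question with a computer experiment on a random sample of reactive strategies. Defectors prosper first. Strategies near Tit-for-Tat (TFT), if present, can then displace them, and give way in turn to Generous Tit-for-Tat (GTFT) [2]. Analytical work covers parts of this picture. A homogeneous population favors more cooperative mutants exactly when its responsiveness exceeds $c/b$ [3]. Systems of three strategies have been analyzed in detail [4,5]. Akin [6] factorized payoff differences among zero-determinant strategies, which include the reactive strategies of the donation game. He proved convergence for finite sets that lie entirely on one side of this threshold. More recent studies treat individual learners with heterogeneous learning rates [7] and repeated games with restarts [8]. To our knowledge, no earlier result determines the fate of a population in which all reactive strategies are present.

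The same problem arises in multi-agent reinforcement learning. Geng et al. [9] derive conditions, such as $\gamma>c/b$ for the discount factor $\gamma$, under which cooperative policies are locally stable. They also show that actor–critic learning over reactive strategies follows the replicator equation. In their simulation with $b/c=5$, a uniform meta-policy over 100 strategies passes through Always Defect (ALLD), TFT and GTFT, and then cycles at a high level of cooperation.

We determine the global outcome of these dynamics on the whole strategy space. We identify both limits and the exact boundary between their basins of attraction. The convergence holds for the population itself, without averaging over time.

## 1 Results

### 1.1 Model overview

#### 1.1.1 Game environment

In the infinitely repeated donation game, a cooperator pays $c$ to give the co-player $b$, where $b>c>0$. A reactive strategy $p=(p_1,p_2)\in(0,1)^2$ cooperates with probability $p_1$ after the co-player's cooperation and $p_2$ after a defection. Its *responsiveness* is $r=p_1-p_2$. Its long-run cooperation rate and payoff against $p'$ are

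$$\pi(p,p')=\frac{p_2+rp_2'}{1-rr'},\qquad A(p,p')=b\,\pi(p',p)-c\,\pi(p,p').$$

The boundary of the square contains $\mathrm{ALLD}=(0,0)$, $\mathrm{TFT}=(1,0)$ and $\mathrm{GTFT}=(1,1-c/b)$.

#### 1.1.2 Learning dynamics

The population, or equivalently the shared meta-policy, is a probability measure $\mu_t$ on the square. Up to a constant rescaling of time, it obeys

$$\partial_t\mu_t(dp)=\big[A(p,\mu_t)-A(\mu_t,\mu_t)\big]\mu_t(dp),\tag{1}$$

where a measure in an argument denotes averaging. For a bounded measurable payoff, this equation has a unique solution for all $t\ge0$ [10]. The cooperation rate is $\mathcal C(t)=\pi(\mu_t,\mu_t)$. We call $\mu_0$ *regular* if its density lies between two positive constants.

#### 1.1.3 Effective responsiveness

Between two players of responsiveness $r$, one extra act of cooperation echoes back and forth with total weight $1+r+r^2+\cdots$. We define the *effective responsiveness* of a population by averaging this echo:

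$$\frac1{1-r_{\rm eff}(\mu)}=\int\frac{\mu(dp)}{1-p_1+p_2}.$$

### 1.2 A conserved sign

**Proposition 1.** *For any $\mu_0$ for which this integral is finite, the sign of $r_{\rm eff}(\mu_t)-c/b$ does not change with time.*

This alone does not imply cooperation. The value of $r_{\rm eff}$ ignores how often a strategy cooperates, and a vanishing minority near TFT can keep it large. Our main result shows that the sign nevertheless determines the outcome.

### 1.3 A rule for the emergence of cooperation

**Theorem 2.** *Let $\mu_0$ be regular.*

1. *If $r_{\rm eff}(\mu_0)>c/b$, then $\mu_t$ converges weakly to the point mass at GTFT, and $\mathcal C(t)\to1$. Moreover, for some constant $C$ and all large $t$,*
$$\int_0^t(1-\mathcal C(u))\,du\le(\log t)^C.$$
2. *If $r_{\rm eff}(\mu_0)\le c/b$, then $\mathcal C(t)\to0$. If the inequality is strict, $\mu_t$ converges weakly to the point mass at ALLD.*

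The proof is given in the Methods and the Supplementary Information.

### 1.4 Uninformed learners and the role of Tit-for-Tat

For the uniform distribution, the mean responsiveness is zero but the mean echo is $2\ln2$. Uninformed learners therefore come to cooperate if and only if

$$\frac bc>\frac{2\ln2}{2\ln2-1}\approx3.589.$$

Theorem 2 also quantifies the catalytic role of TFT observed in [1]. Take any regular population. Replace a fraction $\phi<1$ of it by a bounded density of strategies with $p_1\ge1-\epsilon$ and $p_2\le\epsilon$. The mean echo is then at least $\phi/(2\epsilon)$, so the population converges to GTFT whenever $\phi>2\epsilon b/(b-c)$.

### 1.5 Large random sets of strategies

**Corollary 3.** *Draw $n$ strategies independently from a regular $\mu_0$ and give them equal weights. For each fixed $t$, the resulting solution of (1) converges weakly in probability to $\mu_t$ as $n\to\infty$. Theorem 2 therefore gives the limit $n\to\infty$ followed by $t\to\infty$.*

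## 2 Discussion

The rule $r_{\rm eff}>c/b$ has the same form as the local conditions $r>c/b$ of [3] and $\gamma>c/b$ of [9], but it describes an entire basin of attraction. By Jensen's inequality, $r_{\rm eff}$ exceeds the mean responsiveness of a regular population. Diversity therefore helps cooperation, and a population that does not reciprocate on average can still learn to cooperate.

The theorem also selects a single strategy. Every strategy $(1,p_2)$ with $0<p_2\le1-c/b$ is a cooperative Nash equilibrium among reactive strategies, and all of them earn the same payoff against each other. The vanishing residue of defection is enough to select the most generous one. This last stage is slow: Lemma S2 and Proposition S6 show that the mean of $(r-c/b)^2$ stays above $(\log t)^{-C}$. The persistent cycle that [9] reports for 100 strategies does not occur for regular populations.

Our analysis uses additive payoffs, undiscounted repetition and a single population. Proposition 1 holds for finite strategy sets, but Theorem 2 does not describe their behavior as $t\to\infty$ with $n$ fixed. Whether comparable rules hold under discounting or with longer memory remains open.

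## 3 Methods

### 3.1 Coordinates

Put

$$x=\frac{1+r}{1-r},\qquad s=\frac{p_2}{1-r},\qquad\kappa=\frac{b+c}{b-c}>1.$$

Here $s$ is the cooperation rate of a strategy against itself. The square becomes the region $x>0$, $s_-(x)<s<1-s_-(x)$, where $s_-(x)=(1-x)_+/2$. Its area element is $4(1+x)^{-3}dx\,ds$. In these coordinates ALLD is $(1,0)$ and GTFT is $(\kappa,1)$.

Write $\pi=\pi(p,p')$ and $\pi'=\pi(p',p)$. Direct calculation gives $\pi-s'=(1+x')(s-s')/(x+x')$ and $\pi'-s'=r'(\pi-s')$. Hence

$$\frac{A(p,p')-A(p',p')}{b-c}=\frac{(x'-\kappa)(s-s')}{x+x'},\qquad\frac{\pi+\pi'}2=\frac{x's+xs'}{x+x'}.\tag{2}$$

The first identity is a form of the factorization in [3,6]. Its left side is bounded by $\kappa$ in absolute value.

Let $(X,S)$ have law $\mu_t$, with expectation $\mathbb E$. Write $\langle g\rangle=\int_0^t\!\int g\,d\mu_u\,du$ for the accumulated expectation. Dots denote time derivatives, and primes on functions denote derivatives in $x$. After rescaling time by $b-c$, equation (1) becomes

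$$\mu_t=\frac{e^F}{Z}\mu_0,\qquad F(x,s)=\Big\langle\frac{(X-\kappa)(s-S)}{x+X}\Big\rangle,\qquad Z=\int e^Fd\mu_0.$$

The second identity in (2) gives

$$\mathcal C\le2\,\mathbb ES,\qquad1-\mathcal C\le2\,\mathbb E(1-S).\tag{3}$$

### 3.2 The conservation law

Let $G=\mathbb E(X-\kappa)$, with initial value $G_0$. Since $1+x=2/(1-r)$, $G$ has the sign of $r_{\rm eff}-c/b$. If $(X',S')$ is an independent copy of $(X,S)$, antisymmetry gives

$$\frac d{dt}(ZG)=Z\,\mathbb E\frac{(X-\kappa)(X'-\kappa)(S-S')}{X+X'}=0.$$

The integrand is bounded by $\kappa|X-\kappa|$, which justifies the calculation. Thus

$$ZG=G_0,\tag{4}$$

which proves Proposition 1. This type of cancellation is familiar from antisymmetric Lotka–Volterra systems [11], and a related invariant line appears in the three-strategy model of [4].

### 3.3 Shape of the accumulated payoff

For all $x>0$, write $F=sP+(1-s)R$ and $\Gamma=P-R$, where

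$$P(x)=\Big\langle\frac{(X-\kappa)(1-S)}{x+X}\Big\rangle,\qquad R(x)=-\Big\langle\frac{(X-\kappa)S}{x+X}\Big\rangle.$$

For $x\ge1/2$, the functions $P,R,\Gamma$ are bounded by $2\kappa t$ in absolute value, and their derivatives by $2\kappa t/x$. A hat denotes multiplication by $x+\kappa$. The identity

$$(x+\kappa)\frac{X-\kappa}{x+X}=(X-\kappa)-\frac{(X-\kappa)^2}{x+X}\tag{5}$$

shows that $\hat P$, $-\hat R$ and $\hat\Gamma$ are increasing and concave in $x$.

To make this quantitative, set $w=(X-\kappa)^2/(X+\kappa)^2$ and

$$W_{\rm C}=\langle wS\rangle,\quad W_{\rm D}=\langle w(1-S)\rangle,\quad W=W_{\rm C}+W_{\rm D},\quad\rho=1+\Big\langle\frac{w(1-S)}{X+\kappa}\Big\rangle.$$

For $x\ge1$, identity (5) gives

$$\hat P'(x)\ge W_{\rm D}/x^2,\qquad W/x^2\le\hat\Gamma'(x)\le\kappa^2W,\tag{6}$$

$$\hat R(x)=\hat R(1)-(x-1)\Theta(x),\qquad\Theta(x):=\Big\langle\frac{(X-\kappa)^2S}{(X+1)(X+x)}\Big\rangle\ge\frac{W_{\rm C}}x.\tag{7}$$

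On $[1,3\kappa]$, the curvature $-\hat P''$ lies between two positive constant multiples of $\rho-1$.

### 3.4 Proof of Corollary 3

Let $\mu_0^n$ be the empirical measure, let $F^n$ be the accumulated payoff of its solution, and put $D=\int|F^n-F|\,d\mu_0^n$. Let $\epsilon_n(t)$ be the $\mu_0^n$-average of the absolute error in $\dot F$ caused by replacing $\mu_t$ with the normalization of $e^F\mu_0^n$. This error is bounded and tends to zero in mean by the law of large numbers.

On $[0,T]$ we have $|F|,|F^n|\le\kappa T$, so $\dot D\le C_TD+\epsilon_n$. Gronwall's inequality gives $D\to0$ in probability. The law of large numbers for $e^F\mu_0^n$ completes the proof. ∎

---

# Supplementary Information

Throughout, $\mu_0$ is regular, $t$ is sufficiently large, $\ell=\log t$ and $L=\log Z$. The letter $C$ denotes a large constant that may change between occurrences. It depends only on $b,c,\mu_0$, as do the constants in $\lesssim$ and $\asymp$ unless stated otherwise. We write $m(x)$ for $Z$ times the density of $X$.

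## S1 Basic Estimates

**Lemma S1.**

*(a) For $x\ge1$, we have $m(x)\asymp x^{-3}e^{\max(P,R)}/(1+|\Gamma|)$. If also $\Gamma(x)\ge0$, then $\mathbb E[S\mid X=x]\gtrsim1$ and $\mathbb E[1-S\mid X=x]\lesssim1/(1+\Gamma(x))$.*

*(b) For $x>0$, we have $\mathbb E[1-S\mid X=x]\gtrsim1/t$. If $\Gamma(x)<0$, then $\mathbb E[S-s_-(x)\mid X=x]\lesssim1/|\Gamma(x)|$.*

*(c) For $x\ge1$, we have $\max(P(x),R(x))\le L+2\log(xt)+C$.*

*Proof.* The density of $e^F\mu_0$ is comparable to $(1+x)^{-3}e^{R+s\Gamma}$. Integrating in $s$ gives (a) and the second claim of (b).

For the first claim of (b), note that $1-S>1/4$ if $x<1/2$. Otherwise $|\Gamma|\le2\kappa t$, and $S$ ranges over an interval of length at least $1/2$.

For (c), take a box with sides $x/t$ and $1/t$ and a corner at $(x,1)$ or $(x,0)$. Its $\mu_0$-mass is $\gtrsim(xt)^{-2}$, and $F$ varies by $O(1)$ on it. ∎

Selection stops if the whole population lies on the line $x=\kappa$. The next lemma limits how quickly this can happen.

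**Lemma S2.** *For every function $g\ge0$ and $j\in\{0,1\}$,*

$$\mathbb E\big[|X-\kappa|^jg(S);X\le2\kappa\big]\lesssim\rho^{1-j/2}\,\mathbb E[w\,g(S);X\le2\kappa].$$

*Consequently $\mathbb Eg(S)\lesssim\rho\,\mathbb E[w\,g(S)]$, $\dot W\gtrsim1/\rho$ and $W\gtrsim\sqrt t$.*

*Proof.* Let $h=(\kappa-1)/(3\sqrt\rho)$, and fix $(x,s)$ with $|x-\kappa|<h$. The function $u\mapsto(u+\kappa)(F(u,s)-F(x,s))$ vanishes at $x$. Its second derivative is at least $-C\rho$ on $[1,2\kappa]$. Its values at $x\pm2h$ therefore sum to at least $-C$, so

$$e^{F(x,s)}\lesssim e^{F(x+2h,s)}+e^{F(x-2h,s)}.$$

Integrating gives

$$\mathbb E[g(S);|X-\kappa|<h]\lesssim\mathbb E[g(S);h\le|X-\kappa|\le3h].$$

On $\{|X-\kappa|\ge h,\ X\le2\kappa\}$ we have $|X-\kappa|^j\lesssim h^{j-2}w$, which proves the first claim. The consequences follow from $w\ge1/9$ on $X\ge2\kappa$ and from $\rho\le1+W$. ∎

## S2 Convergence to Defection

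**Proposition S3.** *If $G_0\le0$, then $\mathbb ES\to0$. If $G_0<0$, then also $X\to1$ in probability.*

Together with (3), this proves part 2 of Theorem 2.

*Proof.* By (4), $\mathbb EX\le\kappa$ at all times. Then (5) gives $-\Gamma(x)\gtrsim W/(1+x)^2$, and so

$$\mathbb E[S-s_-(x)\mid X=x]\lesssim(1+x)^2/W.\tag{8}$$

Strategies with $x<1$ need separate treatment, because $s_-(x)>0$ there.

**Step 1: their accumulated cooperation is small.** By (8) and Lemma S2,

$$\varepsilon:=\mathbb E[(\kappa-X)S;1\le X<\kappa]\lesssim\dot W/\sqrt W.$$

Let $U=\int_{x<1}(\kappa-x)e^{F(x,s)-F(1,0)}d\mu_0$. Let $\nu$ be the probability measure proportional to $(\kappa-x)\mathbf 1_{x<1}\mu_t$. Then

$$\frac{\dot U}U=\int\mathbb E\Big[(X-\kappa)\Big(\frac{s-S}{x+X}+\frac S{1+X}\Big)\Big]\nu(dx\,ds).$$

On $X<1$, the term containing $s-S$ integrates to zero by antisymmetry. On $X\ge1$, the integrand is at most $s(X-\kappa)/(x+\kappa)+(\kappa-X)_+S$. Also $\mathbb E[X-\kappa;X\ge1]\le\mathbb E[\kappa-X;X<1]$, since $G\le0$. Therefore

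$$\frac{\dot U}U\le\varepsilon-\mathbb E\Big[(\kappa-X)S\Big(\frac1{1+X}-\frac1{\kappa+X}\Big);X<1\Big].$$

The strategies within distance $1/t$ of ALLD give $U\gtrsim t^{-2}$. Integrating in time yields

$$\langle(\kappa-X)_+S\rangle\lesssim\sqrt W+\ell\lesssim\sqrt W.$$

**Step 2: they are eliminated.** For $x<1$, since $\Gamma<0$,

$$F(x,s)-F(1,0)\le F(x,s_-(x))-F(1,0)=s_-(x)\Big\langle\frac{X-\kappa}{x+X}\Big(1-\frac{2S}{1+X}\Big)\Big\rangle.$$

The integrand is at most

$$\frac{X-\kappa}{x+\kappa}-\frac w2+12(\kappa-X)_+S.$$

For $X\ge1/2$ this follows from (5). For $X<1/2$, the integrand is negative because $2S/(1+X)=p_2<1$, while $(\kappa-X)S\ge1/8$.

Step 1 and $\langle X-\kappa\rangle\le0$ now give $F(x,s)\le F(1,0)-s_-(x)W/4$. By Lemma S1(c) and $W\gtrsim\sqrt t$, we get $\mu_t(X<1-\delta)\to0$ for every $\delta>0$. With (8) and $\mathbb EX\le\kappa$, this proves $\mathbb ES\to0$.

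**Step 3: the strict case.** If $G_0<0$, then $Z\ge|G_0|/\kappa$. Fix $\delta>0$ and $a>1+2\delta$, and let constants depend on them. By (5) and Lemma S1(a), $m\asymp e^R/\Lambda$ on $[1,a]$, where $\Lambda=1+|\Gamma(1)|\to\infty$.

Put $\varphi=R(1+\delta)_+$, and recall that $\hat R$ decreases. If $\varphi>0$, then $R\ge\varphi$ on $[1,1+\delta]$, so $e^\varphi\lesssim\Lambda Z$. This bound also holds if $\varphi=0$. Moreover $R\le\theta\varphi$ on $[1+2\delta,a]$, for a constant $\theta<1$. Hence

$$\mu_t(1+2\delta\le X\le a)\lesssim(\Lambda Z)^{\theta-1}\to0.$$

Finally $\mu_t(X>a)\le\kappa/a$, and $a$ is arbitrary. ∎

## S3 Emergence of Cooperation

From now on $G_0>0$. Define

$$J=\langle(X-\kappa)_+(1-S)\rangle,\qquad K=\langle(\kappa-X)_+(1-S)\rangle,$$

$$V=\mathbb E(X-\kappa)_+,\qquad V_-=\mathbb E(\kappa-X)_+,\qquad y=\log(ZV/G_0).$$

By (4), we have $V_-\le V$, $y\ge0$ and $Z\,\mathbb EX=\kappa Z+G_0\asymp1+Z$. Lemma S2 gives $V\ge\frac12\mathbb E|X-\kappa|\gtrsim\dot W\gtrsim1/t$, so $L\le y+\ell+C$.

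**Lemma S4.** *We have $\langle X\rangle\lesssim t^4$.*

*Proof.* For $x\ge t$, we have $R(x)\le\kappa$ and

$$P(x)\le\Big\langle\frac{(1-S)X}{t+X}\Big\rangle\le P(t)+\kappa.$$

Lemma S1(c) gives $e^{P(t)}\lesssim Zt^4$. Hence $G_0\le Z\,\mathbb EX\le tZ+C(1+Zt^4)/t$. It follows that $Z\gtrsim t^{-3}$ and $\mathbb EX\lesssim t^3$. ∎

The next lemma shows that the responsive strategies preserved by (4) must become cooperative. Put $z=(1+\kappa)/2$.

**Lemma S5.** *There is a constant $0<\eta\le1/40$ such that the set*

$$\mathcal G=\{x\ge z:\ P(x)\ge\eta\ell,\ \ \Gamma(x)\ge\eta\ell,\ \text{ and }\ \Gamma(x)\ge t^\eta\text{ if }x\le2\kappa\}$$

*satisfies $\mathbb E[X;X\ge z,X\notin\mathcal G]\lesssim t^{-\eta}\,\mathbb EX$.*

*Proof.* Let $z_0=(1+z)/2$ and $\theta(x)=(z_0+\kappa)/(x+\kappa)$. Set

$$\beta=\frac{1-\theta(z)}{20},\qquad\eta=\frac\beta2,\qquad a=t^\beta,\qquad\Lambda=W+|\hat\Gamma(1)|.$$

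Then $\sqrt t\lesssim\Lambda\lesssim t$, and $|\Gamma|\lesssim\Lambda$ on $[1,z_0]$ by (6). If $R(z_0)>0$, then $R\ge R(z_0)$ on this interval. Lemma S1(a) therefore gives $e^{R(z_0)_+}\lesssim\Lambda(1+Z)$. Since $\hat R$ decreases,

$$e^{R(x)_+}\lesssim\Lambda^{\theta(x)}(1+Z)\qquad(x\ge z).\tag{9}$$

We claim that, for every $v>0$, the set $\{x\in[1,a]:|\Gamma(x)|\le v\}$ has length $\lesssim a^4v/\Lambda$. If $|\hat\Gamma(1)|\ge2\kappa^2aW$, then $|\hat\Gamma|\ge\Lambda/4$ on $[1,a]$ by (6), so the set is empty unless $v\gtrsim\Lambda/a$. Otherwise $W\gtrsim\Lambda/a$, so $\hat\Gamma'\gtrsim\Lambda/a^3$ on $[1,a]$. The claim follows in both cases, and it implies

$$\int_1^a\frac{dx}{1+|\Gamma|}\lesssim\frac{a^4\ell}\Lambda.\tag{10}$$

By Lemma S1(a), (9) and (10), the following subsets of $[z,\infty)$ each contribute $\lesssim t^{-\eta}(1+Z)$ to $\int x\,m(x)\,dx$.

- Where $x>a$ and $P\le R_++\eta\ell$, we have $\Lambda^{\theta(x)}\lesssim1$. The contribution is $\lesssim t^{\eta-\beta}(1+Z)$.
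- Where $x\le a$ and $P\le R_++\eta\ell$, it is $\lesssim t^\eta a^4\ell\,\Lambda^{\theta(z)-1}(1+Z)\lesssim\ell\,t^{\eta-6\beta}(1+Z)$.
- Where $R_++\eta\ell<P\le L-\ell$, it is $\lesssim Z/t$.

At every remaining point, $P>R_++\eta\ell$ and $P>L-\ell$. Such a point lies in $\mathcal G$ if $x>2\kappa$, so suppose $x\le2\kappa$. By (6) and Lemma S1(c),

$$\frac{W_{\rm D}}{4x^2}\le\hat P(x+1)-\hat P(x)\le L+C\ell.$$

By (7) and Lemma S1(c) again,

$$\hat\Gamma(x)\ge(x-1)\Big(L+\frac{W_{\rm C}}x\Big)-C\ell\ge\frac WC-C\ell\gtrsim\sqrt t.$$

Thus this point also lies in $\mathcal G$. ∎

Since $\mathbb EX\ge\kappa>z$, Lemma S5 gives $\mathbb E[X;X\in\mathcal G]\gtrsim\mathbb EX$. In particular $\mathcal G$ is nonempty. By (5), $\hat P\le J-K$ everywhere. Hence

$$K\le J,\qquad\ell\lesssim J,\qquad\rho+W_{\rm D}\lesssim J,\qquad\mathcal G\subset[z,J/(\eta\ell)].\tag{11}$$

**Proposition S6.** *We have $J\le\ell^C$ and $\langle1-S\rangle\le\ell^C$.*

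*Proof.* Fix a large time $t_0$, and define the increasing functions

$$\xi(t)=2\kappa+\frac{J(t_0)}\eta+\ell+\int_{t_0}^t\frac{\dot J(u)}{\eta\log u}\,du,\qquad N(t)=1+\int_{t_0}^t\mathbb E_{\mu_u}[XS;2\kappa<X\le\xi(u)]\,du.$$

Then $J\le\eta\ell\xi$, so $\mathcal G\subset[z,\xi]$. By (11), $\rho\lesssim\ell\xi$ and $\sqrt\rho\lesssim\xi\lesssim J$. By Lemma S4, $J$, $\xi$ and $N$ are all $O(t^4)$.

**Step 1: cooperation accumulates.** Lemmas S5 and S1(a) give

$$1\le\mathbb EX\lesssim\mathbb ES+\dot N,\qquad\dot J\lesssim t^{-\eta}\mathbb EX+\dot N/\ell\lesssim t^{-\eta}+\dot N/\ell.$$

With Lemma S2,

$$\dot W_{\rm C}\gtrsim\frac{\dot N}\xi+\frac{\mathbb ES}\rho\gtrsim\frac{\dot N+1/\ell}\xi.$$

Put $\zeta=\xi+t^{1-\eta}$. Then $\dot\zeta\lesssim t^{-\eta}+\dot N/\ell^2$, and so $\dot W_{\rm C}\gtrsim\ell^2\dot\zeta/\zeta$. Between times $t^{1/10}$ and $t$, $\log\zeta$ increases by at least $(1-\eta-0.4)\ell-C$. Integrating the two lower bounds on $\dot W_{\rm C}$ gives

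$$W_{\rm C}\gtrsim\ell^3,\qquad W_{\rm C}\gtrsim\frac t{\ell\xi}.\tag{12}$$

**Step 2: responsive defectors are suppressed.** Lemma S1(c) gives $R(1)\le y+C\ell$. For $x\ge\kappa$, the term $(x-1)\Theta(x)\gtrsim\ell^3$ in (7) absorbs the error $C\ell$. Thus, for $x\ge\kappa$,

$$R(x)\le y-\frac{\Theta(x)}C,\qquad1+\Theta(x)\gtrsim\frac{W_{\rm C}}x+\frac N{x+\xi}.\tag{13}$$

The second bound follows from the definitions of $\Theta$ and $N$.

Let $B=\{x\in[\kappa,\xi]:P(x)\ge y\}$. On $B$ we have $\Gamma\gtrsim\Theta$. Let $q(x)=0$ for $x\le\xi$, and $q(x)=J/x\le\eta\ell$ for $x>\xi$. On $[\kappa,\infty)\setminus B$ we have $P\le y+q$, and hence $F\le y+q-(1-s)\Theta/C$. Since $e^y/Z=V/G_0$, it follows for $j=0,1$ that

$$\mathbb E[(X-\kappa)_+(1-S)^j;X\notin B]\lesssim VI_j,\qquad I_j=\int_\kappa^\infty\frac{e^{q(x)}\,dx}{x^2(1+\Theta(x))^{1+j}}.$$

By (12) and (13),

$$I_0\lesssim\frac\ell{W_{\rm C}}+t^\eta\min\Big(\frac1\xi,\frac\ell{W_{\rm C}}\Big)\lesssim\ell^{-2}+\ell\,t^{\eta-1/2}\to0.$$

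So $B$ carries most of $V$. By Lemmas S1(a) and S2,

$$V\le2\,\mathbb E[X-\kappa;X\in B]\lesssim\sqrt\rho\,\dot W_{\rm C}+\dot N\lesssim\xi\dot W_{\rm C}.\tag{14}$$

**Step 3: a differential inequality.** Let $\Phi=\log N+\log W_{\rm C}$. It is increasing, and $1\le\Phi\lesssim\ell$. We claim that $\dot J\lesssim\xi\dot\Phi$.

By Lemmas S1(a) and S2 and by (13), the contribution of $B$ to $\dot J$ is at most a constant times

$$\mathbb E\Big[\frac{(X-\kappa)S}{1+\Theta(X)};X\in B\Big]\lesssim\frac{\sqrt\rho\,\dot W_{\rm C}}{W_{\rm C}}+\frac{\xi\dot N}N\lesssim\xi\dot\Phi.$$

The rest of $\dot J$ is $\lesssim VI_1$. The part of $I_1$ with $x\le\xi$ or $x\ge J$ has $q\le1$, so it is $\lesssim1/W_{\rm C}$. By (14), it contributes $\lesssim\xi\dot\Phi$. By (13), the part with $\xi<x<J$ is at most a constant times

$$t^\eta\min\Big(\frac J{W_{\rm C}^2},\frac1{W_{\rm C}+N}\Big).$$

If $J\le t^{1/4}$, then (12) gives $W_{\rm C}\gtrsim t^{3/4}/\ell$, so this is again $\lesssim1/W_{\rm C}$. If $J>t^{1/4}$, the second entry and (14) give a contribution $\lesssim t^\eta\sqrt J\,\dot\Phi\lesssim(J/\ell)\dot\Phi\lesssim\xi\dot\Phi$. This proves the claim.

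It follows that

$$\frac{\dot\xi}\xi\le\frac1{t\ell}+C\frac{\dot\Phi}\Phi.$$

Thus $\xi\le\ell^C$ and $J\le\ell^C$. Finally, Lemma S2 and (11) give $\langle1-S\rangle\lesssim\rho W_{\rm D}\lesssim J^2$. ∎

With (3), this proves the bound on accumulated defection in Theorem 2.

## S4 Convergence to Generous Tit-for-Tat

It remains to exclude recurring outbreaks of defection and to locate the limit. We first collect consequences of Section S3.

The quantities $J,K,\rho,\xi$ are at most $\ell^C$, and $W\ge t/\ell^C$ by (12). For $x\ge1/2$, we have $|P|+|P'|\lesssim J+K$. By (14), $V\le2\xi$ and $B$ is nonempty. Hence $y\le J$ and $L\le\ell^C$. Lemma S1(c) now gives $\hat\Gamma(1)\ge-\ell^C$, and (6) yields

$$\frac t{\ell^Cx}\le\Gamma(x)\le2\kappa t\qquad(x\ge z).\tag{15}$$

Let $\lambda=\sup_{x\ge\kappa}P(x)$. Since $\mathcal G$ is nonempty and $\hat P$ increases, $\lambda\gtrsim\ell$. Since $P(x)\le J/x$, the supremum is attained at some $x_*\le\ell^C$. Integrating Lemma S1(a) over $[x_*,x_*+\ell^{-C}]$ gives

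$$ZV\ge\ell^{-C}e^\lambda/t.\tag{16}$$

By Lemma S1(a), (15) and (16), for every $x_1\ge\kappa$,

$$\mathbb E[X;X\ge x_1]\le\ell^C\,V\exp\Big(\sup_{x\ge x_1}P(x)-\lambda\Big).\tag{17}$$

The definition of $P$ also gives, for $x_2\ge x_1>0$,

$$\dot P(x_2)-\dot P(x_1)\le\dot K/x_1,\qquad P(x_2)-P(x_1)\le K/x_1.\tag{18}$$

Finally, put $\chi=(X-\kappa)_+/(X+\kappa)$ and $\bar x=V/\mathbb E\chi$.

**Lemma S7.** *We have $\rho\gtrsim\ell^{2/5}$ and $\bar x\lesssim(K+1)\log\ell$.*

*Proof.* Let $k=K+2\kappa$. By (18), Lemma S1(a) and the monotonicity of $\hat\Gamma$, we have $m(x_2)\lesssim(x_1/x_2)^2m(x_1)$ for $x_2\ge x_1\ge k$. Averaging over $x_1$ gives

$$m(x)\lesssim\frac k{x^2}\int_k^{2k}m\qquad(x\ge2k).$$

With (14), this yields $V\lesssim\mathbb E[(X-\kappa)_+;X\le\xi]\lesssim k\log\xi\cdot\mathbb E\chi$, which is the bound on $\bar x$.

It also yields $\mu_t(X\le2k)\gtrsim1$. Lemma S2 gives $\dot K\lesssim\sqrt\rho\,\dot\rho$, so $k\lesssim\rho^{3/2}$. By Lemmas S1(b) and S2,

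$$\frac1t\lesssim\mathbb E[1-S;X\le2k]\lesssim(\rho+k)\dot\rho\lesssim\rho^{3/2}\dot\rho.$$

Integration gives $\rho^{5/2}\gtrsim\ell$. ∎

**Lemma S8.** *We have $y=o(\rho)$ and*

$$\dot y\le\frac{CV_-}{\hat\Gamma(\kappa)}-\frac{\dot K}{C\bar x}.\tag{19}$$

*Proof.* In the derivative of $ZV$, pairs with $X,X'>\kappa$ cancel by antisymmetry. Using $S'-S\le(1-S)-S(1-S')$, we obtain

$$V\dot y=\mathbb E\frac{(X-\kappa)_+(\kappa-X')_+(S'-S)}{X+X'}\le2V_-\,\mathbb E[\chi(1-S)]-\dot K\,\mathbb E[\chi S].$$

Lemma S1(a) gives $\mathbb E[\chi S]\gtrsim V/\bar x$. With the monotonicity of $\hat\Gamma$, it also gives $\mathbb E[\chi(1-S)]\lesssim V/\hat\Gamma(\kappa)$. This proves (19).

Let $v=\mathbb E[(X-\kappa)^2/(X+\kappa)]$, so that $v\gtrsim1/\rho$ by Lemma S2. By (5), $\frac d{dt}\hat\Gamma(\kappa)=G-v$. Also $G_0(e^y-1)=ZV_-\le\kappa Z$, so $G\le\kappa/(e^y-1)$.

Hence there is a constant $C_1$ such that $y\ge C_1\log\ell$ implies $G\le\min(1,v/2)$. At such times, the Cauchy–Schwarz inequality gives $V_-\lesssim\sqrt v\lesssim\sqrt\rho\,v$. By (19),

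$$\dot y\le C\sqrt\rho\,\Big(-\frac d{dt}\log\hat\Gamma(\kappa)\Big),$$

and the bracket is positive.

Integrate from the last time at which $y\le C_1\log\ell$, or from a fixed large time if that is later. By (15), $\hat\Gamma(\kappa)$ is $O(t)$ at the start and at least $t/\ell^C$ at the end. Since $\rho$ increases, $y\lesssim\sqrt\rho\log\ell$. This is $o(\rho)$ by Lemma S7. ∎

Let $\Delta=\lambda-P(\kappa)\ge0$. The function $Q(x)=(x+\kappa)(\lambda-P(x))$ is convex. It is nonnegative on $[\kappa,\infty)$, vanishes at $x_*$, and has $Q''\gtrsim\rho$ on $[1,3\kappa]$. Therefore

$$\Delta\gtrsim\rho\,\min(x_*-\kappa,\kappa)^2.\tag{20}$$

Choose $\delta_0>0$ so that $\Delta\le\delta_0\rho$ implies $x_*\le3\kappa/2$. At such times, for fixed $0<\delta\le\kappa/2$, convexity gives $P(x)\le\lambda-\delta^2\rho/C$ for all $x\ge x_*+\delta$. By (17) and Lemma S7,

$$\Delta\le\delta_0\rho\quad\Longrightarrow\quad\mathbb E[X;X\ge x_*+\delta]=o(V)\ \text{ and }\ \bar x\lesssim1.\tag{21}$$

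The second conclusion follows from the first with $\delta=\kappa/2$.

**Lemma S9.** *We have $\Delta=o(\rho)$.*

*Proof.* Fix $0<\delta<\delta_0/2$.

**Step 1.** We show that, at all large times with $\Delta\ge\delta\rho$,

$$\frac{\dot K}{C\bar x}\le-\dot y+\frac1{t\ell^2}.\tag{22}$$

At such a time $x_*>\kappa$. Then $Q$ is positive and decreasing on $[1,\kappa]$, so $P\le P(\kappa)$ there.

Let $u=\ell^{C_2}/t$, with $C_2$ to be chosen, and consider the strategies with $x<\kappa$ and $1-s\le u$. They have $x\ge1-2u$. The bounds on $P'$ and $R'$, with Lemma S1(c), give $P(x)\le P(\kappa)+o(1)$ and $R(x)\le\ell^C+Ctu$. Hence $F\le P(\kappa)+o(1)$ for these strategies.

Their $\mu_0$-mass is $\lesssim u$, so by (16) they contribute at most $\ell^{C+C_2}e^{-\Delta}V$ to $V_-$. All other strategies contribute at most $\dot K/u$. By (15) and (19),

$$\dot y\le\frac{\ell^{C+C_2}e^{-\Delta}}t+\ell^{C-C_2}\dot K-\frac{\dot K}{C\bar x},$$

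where $C$ does not depend on $C_2$. Since $\bar x\le\ell^C$, a large $C_2$ makes the middle term at most half the size of the last. Since $\Delta\ge\delta\rho\gtrsim\delta\ell^{2/5}$, the first term is eventually below $1/(t\ell^2)$. This proves (22).

**Step 2.** Suppose that $\Delta\ge\delta\rho$ at all large times. Since $y\ge0$, (22) gives $\int^\infty\dot K/\bar x\,dt<\infty$. But (18) gives $K\ge\kappa\Delta\gtrsim\delta\ell^{2/5}$. Thus $K\to\infty$, and Lemma S7 gives $\bar x\lesssim K\log K$, so the integral diverges. This contradiction shows that $\Delta<\delta\rho$ at arbitrarily large times.

**Step 3.** Suppose that also $\Delta\ge2\delta\rho$ at arbitrarily large times. By continuity, there are arbitrarily late intervals $[t_1,t_2]$ on which $\Delta/\rho$ passes from $\delta$ to $2\delta$ while staying between these values. On such an interval $\bar x\lesssim1$ by (21). Then (22) and Lemma S8 give

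$$K(t_2)-K(t_1)\lesssim y(t_1)+1=o(\rho(t_1)).$$

By (18),

$$\Delta(t_2)\le\Delta(t_1)+\frac{K(t_2)-K(t_1)}\kappa<2\delta\rho(t_1)\le2\delta\rho(t_2),$$

a contradiction. Hence $\Delta<2\delta\rho$ eventually, and $\delta$ is arbitrary. ∎

*Proof of Theorem 2, part 1.* Lemma S9 and (20) give $x_*\to\kappa$. For every small $\delta>0$, (21) then gives $V\le2\delta+o(V)$. Hence $V\to0$.

The conservation law gives $\mathbb E|X-\kappa|\le2V\to0$. By (15) and Lemma S1(a), $S\to1$ in probability. Thus $\mu_t$ converges to the point mass at $(x,s)=(\kappa,1)$, which is GTFT, and $\mathcal C(t)\to1$ by (3). The bound on accumulated defection follows from Proposition S6 and (3). ∎
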